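# Deconfounding Below the Spectral Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Hidden confounders that act on many observed covariates are usually removed by estimating them, or by shrinking the leading principal components of the covariates. Both approaches need the confounders to stand out in the sample spectrum. We show that this is unnecessary, and we determine how strong the confounders must be. Given $n$ samples and $p$ noisy proxies of $q$ Gaussian confounders of strength at least $\lambda$, the minimax error for a treatment effect is
$$\min\Big\{1,\ \frac1{\sqrt n}\Big(1+\frac{p}{n\lambda^2}\Big)^{q}+\frac1\lambda\Big\},$$
up to constants that depend only on $q$. Consistent estimation is thus possible exactly when $\lambda\to\infty$ and $\lambda\gg n^{-1/(4q)}\sqrt{p/n}$. This is polynomially below the threshold $\sqrt{p/n}$ under which the covariates can be indistinguishable from pure noise. The optimal estimator extrapolates Ridge regression, with negative penalties allowed. The lower bound rests on a contraction inequality for even functions along a chain of confounders.

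## 1 Introduction

A common way to handle hidden confounding is to look for its traces in a large number of observed covariates. Examples are principal component adjustment (Price et al., 2006), matrix factorization (Kallus et al., 2018), the deconfounder (Wang & Blei, 2019) and spectral deconfounding (Ćevid et al., 2020).

Let $\lambda$ be the smallest squared singular value of the loadings of the confounders on the $p$ covariates. The usual assumption of dense confounding is that $\lambda$ has order $p$ (Ćevid et al., 2020; Nava et al., 2026). Guo et al. (2022) weaken it, but still need $\lambda\gg p/n$. McKennan & Nicolae (2019) and Bai & Ng (2023) also allow weaker factors, provided that these remain estimable. For $\lambda\ll\sqrt{p/n}$, the leading sample components no longer track the confounders (Baik et al., 2005; Paul, 2007).

These are sufficient conditions for particular methods. To our knowledge, it has remained open how large $\lambda$ must be for *any* method to succeed, and what the best possible error is. We answer both questions in the following two settings.

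**Scenario 1: covariates as pure proxies.** We observe $n$ independent copies of a treatment $T$, an outcome $Y$ and covariates $X\in\mathbb R^p$, where
$$X=\Gamma H+E,\qquad T=a^\top H+V,\qquad Y=\tau T+b^\top H+\varepsilon .$$
The confounder $H\sim N(0,I_q)$ is hidden, and $H,E,V,\varepsilon$ are independent centred Gaussians. All parameters, including $\operatorname{Cov}E$, are unknown. They satisfy
$$\Gamma^\top\Gamma\succeq\lambda I,\quad \operatorname{Cov}E\preceq I,\quad \operatorname{Var}T,\operatorname{Var}Y\le2,\quad\operatorname{Var}V\ge1,\quad|\tau|\le1. \tag{1}$$
There is no upper bound on the strengths, and they need not be distinct or of the same order.

**Scenario 2: covariates with further links.** Now $E$ may have any Gaussian dependence on $(V,\varepsilon)$. We still require that $H$ be independent of $(E,V,\varepsilon)$ and that $V$ be independent of $\varepsilon$. This allows, for instance, direct effects of the covariates on $Y$.

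Set $\alpha=1$ in scenario 1 and $\alpha=1/2$ in scenario 2. We prove that, for all $n\ge1$, $p\ge q$ and $\lambda\ge1$,
$$\inf_{\hat\tau}\sup\mathbb E|\hat\tau-\tau|\ \asymp\ \rho_\alpha(n):=\min\Big\{1,\ \frac1{\sqrt n}\Big(1+\frac p{n\lambda^2}\Big)^q+\lambda^{-\alpha}\Big\}. \tag{2}$$
The constants here, and the constants $c,C$ below, depend only on $q$. For example, let $p=n^2$ and $q=1$. The condition $\lambda\gg p/n$ reads $\lambda\gg n$, and the spectral threshold is $n^{1/2}$. Consistency in fact needs only $\lambda\gg n^{1/4}$.

Two earlier ideas are close to ours. Proxies can identify an effect without revealing the confounder (Kuroki & Pearl, 2014; Miao et al., 2018). And explained variance can be estimated from too few samples to learn a predictor (Kong & Valiant, 2018). Neither gives the dependence on $\lambda$ and $q$ in (2).

Section 2 shows that the usual adjustments fail below the spectral threshold. Section 3 relates sample Ridge to population Ridge, and Section 4 derives the estimator. Section 5 gives the lower bound. Section 6 covers non-Gaussian treatments and sparse regression. Longer proofs are in the appendix. Bold letters denote samples, with one row per observation.

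## 2 Failure of spectral adjustment for weak confounders

Spectral adjustment reweights the sample by a positive semidefinite matrix $F$. Removing a few principal components of $\mathbf X$, or trimming its singular values at their median, gives a matrix of the following kind.

**Proposition 1 (adjustment has no effect).** *In scenario 1, let $q=1$ and $E\sim N(0,I)$. Fix the law of $(H,T,Y)$ and draw $\Gamma\sim N(0,\frac\lambda pI)$. Let $F$ be any function of $\mathbf X$ with $0\preceq F\preceq I_n$ and $\operatorname{tr}F\ge n/2$. If $n\to\infty$ and $\lambda^2n/p\to0$, then $\mathbf t^\top F\mathbf y/\mathbf t^\top F\mathbf t$ converges in probability to the unadjusted coefficient $\operatorname{Cov}(T,Y)/\operatorname{Var}T$.*

*Proof.* Given $\mathbf h$, the columns of $\mathbf X$ are independent $N(0,I+\frac\lambda p\mathbf h\mathbf h^\top)$. Comparison with pure noise bounds the mutual information $J$ between $(\mathbf t,\mathbf y)$ and $\mathbf X$:
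$$J\le\frac p4\,\mathbb E\Big(\frac\lambda p\|\mathbf h\|^2\Big)^2=o(n).$$
Fix $\delta\in(0,1)$. If $(\mathbf t,\mathbf y)$ were independent of $\mathbf X$, the event $|\mathbf t^\top F\mathbf y-\operatorname{Cov}(T,Y)\operatorname{tr}F|>\delta n$ would have probability $Q\le2e^{-c\delta^2n}$, by the Hanson–Wright inequality. Its true probability is at most $(J+\log2)/\log(1/Q)\to0$. The same argument applies to $\mathbf t^\top F\mathbf t$. ∎

## 3 Correspondence between sample Ridge and population Ridge

We have $\tau=\operatorname{Cov}(T,Y\mid H)/\operatorname{Var}(T\mid H)$. By polarization, it suffices to estimate
$$\sigma^2(Z):=\operatorname{Var}(Z\mid H)$$
for a centred variable $Z$ that is jointly Gaussian with $(H,X)$ and has variance at most one. We assume $\lambda\ge2$ and $n\ge4q$, since otherwise $\rho_\alpha\ge c$.

By Weyl's inequalities, the eigenvalues of $\operatorname{Cov}X$ satisfy $d_1,\dots,d_q\ge\lambda$ and $d_{q+1},\dots,d_p\le1$. Let $G_1,\dots,G_p$ be the standardized principal components, using independent dummy variables for zero eigenvalues. Write $Z=\sum_{j=0}^pw_jG_j$, where $G_0\sim N(0,1)$ is independent of the others, and set $d_0=0$.

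**Definition 1 (spectral measure and Ridge curve).** The spectral measure of $Z$ is $\mu=\sum_jw_j^2\delta_{d_j}$. Its Ridge curve is
$$r_\mu(\zeta):=\int\frac{\zeta}{\zeta+t}\,d\mu(t)=\min_\beta\big\{\mathbb E(Z-\beta^\top X)^2+\zeta\|\beta\|^2\big\}.$$

**Lemma 1 (mass of the bulk).** *We have $|\mu([0,1])-\sigma^2(Z)|\le\lambda^{-1/2}$. The bound improves to $1/\lambda$ if $Z-\mathbb E[Z\mid H]$ is independent of $X$.*

*Proof.* Let $P_H$ and $P_G$ be the $L^2$ projections onto the spans of $H$ and of $G_1,\dots,G_q$. Then $\sigma^2(Z)=\|(I-P_H)Z\|^2$ and $\mu([0,1])=\|(I-P_G)Z\|^2$.

For a unit vector $\beta$ in the leading eigenspace, $\beta^\top X$ has norm at least $\sqrt\lambda$ and distance at most one from the span of $H$. The two spans have equal dimension, so
$$\|P_H-P_G\|=\|(I-P_G)P_H\|=\|(I-P_H)P_G\|\le\lambda^{-1/2}.$$
This proves the first claim. Under the extra assumption, the difference equals $\|(I-P_G)P_HZ\|^2\le1/\lambda$. ∎

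In the sample, $\mathbf X\mathbf X^\top=\sum_jd_j\mathbf g_j\mathbf g_j^\top$ with independent $\mathbf g_j\sim N(0,I_n)$. Put
$$\omega=\sum_{j>q}d_j,\qquad\eta=C_0\big(\sqrt{p/n}+\lambda\big).$$
For a large universal constant $C_0$, the event
$$\mathcal G:=\Big\{\Big\|\sum_{j>q}d_j\mathbf g_j\mathbf g_j^\top-\omega I\Big\|\le n\eta,\quad\max_j\|\mathbf g_j\|^2\le n\eta\Big\} \tag{3}$$
has probability at least $1-3e^{-n}$. The first bound follows from Bernstein's inequality on a $1/4$-net of the sphere. The second follows from a union bound and $\log p\le\sqrt p$.

The noise directions therefore act like a Ridge penalty $\omega$, which a negative penalty can cancel (Kobak et al., 2020). The next lemma shows that what remains is population Ridge with an observable penalty. Such equivalences are familiar from random matrix theory (e.g. Cheng & Montanari, 2024). We give a short proof that is uniform in $p$ and in the large eigenvalues.

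**Lemma 2 (sample and population Ridge).** *Fix $\psi\in\mathbb R$ with $\xi:=(\psi+\omega)/n\ge8\eta$, and put*
$$B=\mathbf X\mathbf X^\top+\psi I,\qquad\zeta=\frac1{\operatorname{tr}B^{-1}},\qquad\hat r=\zeta\,\mathbf z^\top B^{-1}\mathbf z. \tag{4}$$
*On $\mathcal G$, the matrix $B$ is positive definite and $\zeta\in[\xi/2,2\xi]$. Moreover,*
$$\mathbb E\big[|\hat r-r_\mu(\zeta)|\,1_{\mathcal G}\big]\le16/\sqrt n .$$

## 4 Removing confounding by extrapolating the Ridge curve

Lemma 2 reveals the Ridge curve only at penalties of order $\eta$ or more. For weak confounders, these penalties are far too large to remove the confounding. We can nevertheless extrapolate, because $\mu$ has only $q$ atoms outside $[0,1]$.

Let $\mathcal M$ be the set of measures of mass at most one that consist of an arbitrary part on $[0,1]$ and at most $q$ atoms in $[\lambda,\infty)$. The next lemma uses an annihilating polynomial, as in Prony's method and in moment comparisons for mixtures (Wu & Yang, 2020).

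**Lemma 3 (stable extrapolation).** *Let $\zeta_0\ge\lambda$ and $\zeta_{l+1}\ge2\zeta_l$ for $0\le l<2q$. For $\mu,\mu'\in\mathcal M$,*
$$|\mu([0,1])-\mu'([0,1])|\le C\Big(1+\frac{\zeta_{2q}}\lambda\Big)^{2q}\max_l|r_\mu(\zeta_l)-r_{\mu'}(\zeta_l)|+\frac C\lambda .$$

*Proof.* Let $t_i$ run over the at most $2q$ atoms of $\mu$ and $\mu'$ in $[\lambda,\infty)$. Partial fractions give
$$\varphi(t):=\frac{\prod_i(1-t/t_i)}{\prod_{l=0}^{2q}(1+t/\zeta_l)}=\sum_{l=0}^{2q}c_l\frac{\zeta_l}{\zeta_l+t},\qquad c_l=\frac{\prod_i(1+\zeta_l/t_i)}{\prod_{k\ne l}(1-\zeta_l/\zeta_k)} .$$
Each factor in the last denominator has modulus at least $1/2$. Hence $|c_l|\le4^q(1+\zeta_{2q}/\lambda)^{2q}$. The function $\varphi$ vanishes at every $t_i$, and $0\le1-\varphi\le(4q+1)/\lambda$ on $[0,1]$. Integrating it against $\mu-\mu'$ proves the claim. ∎

We describe the algorithm for two independent samples of size $n$. Splitting one sample in half changes only the constants.

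**RidgeEx**

1. **Input:** a pilot sample $\mathbf X'$, a sample $(\mathbf X,\mathbf z)$, and the numbers $q,\lambda$.
2. Let $\hat\omega$ be the smallest eigenvalue of $\mathbf X'\mathbf X'^\top$.
3. For $l=0,\dots,2q$, compute $\zeta_l$ and $\hat r_l$ from (4) with $\psi_l=16^{l+1}n\eta-\hat\omega$. If some $B$ is not positive definite, output $0$.
4. Find $\hat\mu\in\mathcal M$ that minimizes $\max_l|r_{\hat\mu}(\zeta_l)-\hat r_l|$ to within $1/n$.
5. **Output:** $\hat\sigma^2(Z)=\hat\mu([0,1])$.

A grid of $O(qn)$ values of $t$ resolves all the functions $\zeta_l/(\zeta_l+t)$ to within $1/n$. For fixed $q$, step 4 thus reduces to polynomially many linear programs. Finally, let $\hat\tau$ be the projection onto $[-1,1]$ of
$$\frac{4\hat\sigma^2(\frac{T+Y}4)-4\hat\sigma^2(\frac{T-Y}4)}{\max\{1,\,16\hat\sigma^2(T/4)\}} .$$

**Theorem 1 (error of RidgeEx).** *We have $\mathbb E|\hat\sigma^2(Z)-\sigma^2(Z)|\le C\rho_{1/2}(n)$. The bound is $C\rho_1(n)$ if $Z-\mathbb E[Z\mid H]$ is independent of $X$. In both scenarios, $\mathbb E|\hat\tau-\tau|\le C\rho_\alpha(n)$.*

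*Proof.* Condition on a pilot sample that satisfies (3). Adding a positive semidefinite matrix of rank $q<n$ to the bulk leaves the smallest eigenvalue in $[\omega-n\eta,\omega+n\eta]$. We use only the weaker bound $|\hat\omega-\omega|\le2n\eta$.

It gives $\xi_0\ge14\eta$ and $\xi_{l+1}\ge14\xi_l$. By Lemma 2, on $\mathcal G$ we have $\lambda\le\zeta_l\le C\eta$ and $\zeta_{l+1}\ge3\zeta_l$. Since $\mu\in\mathcal M$,
$$\max_l|r_{\hat\mu}(\zeta_l)-r_\mu(\zeta_l)|\le2\max_l|\hat r_l-r_\mu(\zeta_l)|+1/n .$$
The expectation of the right side over $\mathcal G$ is at most $C/\sqrt n$. Lemmas 3 and 1 now give the first two claims. The exceptional events contribute at most $6e^{-n}$.

The true denominator of $\tau$ is at least one, and $|\tau|\le1$. So $|\hat\tau-\tau|$ is at most the sum of the errors in the numerator and the denominator. ∎

## 5 A lower bound from a chain of confounders

We now show that each additional confounder really costs a factor $1+p/(n\lambda^2)$. Given a model for $(Z,H,X)$ with $\operatorname{Var}Z=1$, draw an independent $N\sim N(0,1)$ and set $T=Z+N$ and $Y=Z-N$. The conditions on $T,Y,V,\tau$ in (1) hold, and
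$$\tau=\frac{\sigma^2(Z)-1}{\sigma^2(Z)+1}. \tag{5}$$
This function of $\sigma^2(Z)$ has slope at least $1/2$ on $[0,1]$. It therefore suffices to make $\sigma^2(Z)$ hard to estimate.

**Generating model.** Let $v\in[1,2]$, $m=\lfloor p/q\rfloor$ and $\Lambda=C_1\lambda$, where $C_1\ge1$ depends on $q$.

1. Draw loadings $\gamma_1,\dots,\gamma_q\sim N(0,\frac\Lambda mI_m)$ independently, once for the whole sample.
2. For each observation, draw independent $U_0,\dots,U_{q-1}\sim N(0,1)$ and $U_q\sim N(0,1/v)$.
3. Set $Z=U_0$ and $F_j=U_{j-1}+U_j$ for $j=1,\dots,q$.
4. Let the $j$th block of $m$ covariates be $\gamma_jF_j$ plus standard Gaussian noise. Any remaining covariates are pure noise.

The confounder is $H=(\operatorname{Cov}F)^{-1/2}F$. Since $\operatorname{Cov}F\succeq cI$, a large $C_1$ ensures $\Gamma^\top\Gamma\succeq\lambda I$ with probability at least $1-qe^{-cm}$. The vector $F$ determines $U$ up to multiples of $(1,-1,1,\dots)$. The precision in that direction is $q+v$, so
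$$\sigma^2(Z)=\frac1{q+v}. \tag{6}$$

The parameter $v$ sits at one end of the chain, and the observed variable $Z$ at the other. The following lemma measures the information lost at each link.

**Lemma 4 (contraction of even functions).** *Let $u_0,\dots,u_q\in\mathbb R^n$ have joint density proportional to*
$$\exp\Big(-\frac12\sum_{j=0}^qv_j\|u_j\|^2+\sum_{j=1}^q\ell_j(u_{j-1}+u_j)\Big),\qquad v_j\ge1,$$
*on a product of centred balls. Let the $\ell_j$ be smooth and even. Suppose that on the range of their arguments $\|\nabla^2\ell_j\|\le\epsilon\le1/8$, and $\nabla^2\ell_j$ is $\epsilon^2$-Lipschitz in Frobenius norm. Then every bounded even $f$ satisfies*
$$\operatorname{Var}\mathbb E[f(u_j)\mid u_{j-1}]\le120\,\epsilon^4\operatorname{Var}f(u_j).$$

We apply it to the posterior given $\mathbf X$, with $\epsilon$ of order $\lambda\sqrt{n/p}$. The fourth power, which comes from evenness, produces the sharp exponent.

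**Theorem 2 (minimax lower bound).** *In both scenarios, every estimator satisfies $\sup\mathbb E|\hat\tau-\tau|\ge c\rho_\alpha(n)$.*

Theorems 1 and 2 prove (2).

## 6 Non-Gaussian treatments and sparse regression

In scenario 1, only the noise in the covariates has to be Gaussian. Binary treatments and discrete confounders are therefore covered.

**Theorem 3 (non-Gaussian treatment, outcome and confounder).** *In scenario 1, let $H,V,\varepsilon$ be merely centred and uncorrelated, with $\operatorname{Cov}H=I$ and $\mathbb E(\|H\|^4+T^4+Y^4)\le M$. Let $E$ be Gaussian and independent of them. Then RidgeEx with input $\lambda/2$ achieves $\mathbb E|\hat\tau-\tau|\le C_{q,M}\,\rho_1(n)$.*

The method also applies to the regression model of Ćevid et al. (2020), where every covariate is a potential cause.

**Theorem 4 (sparse regression).** *Let $X=\Gamma H+E$ and $Y=\beta^\top X+b^\top H+\varepsilon$, with independent centred Gaussian $H\sim N(0,I_q)$, $E$ and $\varepsilon$. Assume $\Gamma^\top\Gamma\succeq\lambda I$, $\frac12I\preceq\operatorname{Cov}E\preceq I$ and $\operatorname{Var}X_j,\operatorname{Var}Y\le2$. Let $\beta$ be $s$-sparse with $\|\beta\|_2\le1$, and let $n\ge L:=\lceil40\log(2p)\rceil$. For fixed $q$, a polynomial-time estimator achieves*
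$$\|\hat\beta-\beta\|_2\le Cs\,\rho_{1/2}(\lfloor n/L\rfloor)$$
*with probability at least $1-1/p$. If $\lambda=O(n^{-1/(4q)}\sqrt{p/n})$, no estimator is uniformly consistent, even for $s=1$.*

For bounded $s$, this locates the threshold in that model up to logarithmic factors.

## 7 How weak is too weak?

The spectral threshold $\sqrt{p/n}$ is where the sampling error stops being of order $n^{-1/2}$. Consistency survives further, by a factor $n^{1/(4q)}$ in $\lambda$. In that range, the gain comes from knowing that the confounders are few.

The results assume a linear model with Gaussian covariate noise. The estimator needs an upper bound on $q$ and a lower bound on $\lambda$. We have not optimized the dependence of the constants on $q$, nor the dependence on $s$ in Theorem 4.

## 8 Appendix

### 8.1 Proof of Lemma 2

On $\mathcal G$ we have $B\succeq\frac78n\xi I$, and at least $n-q$ eigenvalues of $B$ are at most $\frac98n\xi$. This gives the bounds on $\zeta$.

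Let $B_j=B-d_j\mathbf g_j\mathbf g_j^\top$. The event $\mathcal G_j=\{B_j\succeq\frac12n\xi I\}$ contains $\mathcal G$ and is independent of $\mathbf g_j$. With $y_j=\mathbf g_j^\top B_j^{-1}\mathbf g_j$, the Sherman–Morrison formula gives
$$M_{jk}:=\mathbf g_j^\top B^{-1}\mathbf g_k=\frac{\mathbf g_j^\top B_j^{-1}\mathbf g_k}{1+d_jy_j}.$$

*Off-diagonal terms.* For $k\ne j$, integration over $\mathbf g_j$ yields
$$\mathbb E[M_{jk}^21_{\mathcal G}]\le\mathbb E\big[\|B_j^{-1}\mathbf g_k\|^21_{\mathcal G_j}\big]\le\frac4{n\xi^2}.$$
Changing the sign of any $\mathbf g_j$ preserves $B$ and $\mathcal G$. So the variables $M_{jk}1_{\mathcal G}$ with $j<k$ are orthogonal, and
$$\mathbb E\Big[\Big(\sum_{j\ne k}w_jw_kM_{jk}\Big)^21_{\mathcal G}\Big]\le\frac8{n\xi^2}.$$

*Diagonal terms.* Integration over $\mathbf g_j$ also gives $\mathbb E[(y_j-\operatorname{tr}B_j^{-1})^21_{\mathcal G}]\le8/(n\xi^2)$. The rank-one update satisfies $0\le\operatorname{tr}B_j^{-1}-1/\zeta\le2/(n\xi)$ on $\mathcal G$. The map $y\mapsto y/(1+d_jy)$ is 1-Lipschitz for $y\ge0$, so
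$$\mathbb E\Big[\Big|M_{jj}-\frac1{\zeta+d_j}\Big|1_{\mathcal G}\Big]\le\frac5{\sqrt n\,\xi}.$$

The lemma follows from $\mathbf z^\top B^{-1}\mathbf z=\sum_{j,k}w_jw_kM_{jk}$, $\sum_jw_j^2\le1$ and $\zeta\le2\xi$. ∎

### 8.2 Proof of Lemma 4

We use the inequality of Brascamp & Lieb (1976) in this form: a density $e^{-\Phi}$ on a convex set with $\nabla^2\Phi\succeq\frac12I$ satisfies
$$\operatorname{Var}g\le2\,\mathbb E\|\nabla g\|^2. \tag{7}$$
The Hessian of $\sum_j\ell_j(u_{j-1}+u_j)$ has norm at most $4\epsilon\le1/2$. Hence (7) holds for the joint law and for its conditionals.

Put $\phi(u)=\mathbb E[f(u_j)\mid u_{j-1}=u]$. The joint law is invariant under a global sign change. So $\phi$ is even, and $\nabla\phi(u_{j-1})$ has mean zero. As in Cordero-Erausquin et al. (2004), this lets us apply the inequality to the gradient as well:
$$\operatorname{Var}\phi\le2\,\mathbb E\|\nabla\phi\|^2\le4\,\mathbb E\|\nabla^2\phi\|_F^2. \tag{8}$$

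A subscript $u$ will denote conditioning on $u_{j-1}=u$. Up to normalization, the conditional density of $(u_j,\dots,u_q)$ depends on $u$ only through $\ell:=\ell_j(u+u_j)$. Its support does not depend on $u$. With $D=\nabla\ell-\mathbb E_u\nabla\ell$, two differentiations give
$$\nabla^2\phi(u)=\operatorname{Cov}_u\big(f,\ \nabla^2\ell+DD^\top\big).$$
Let $A$ be symmetric with $\|A\|_F=1$. By (7),
$$\operatorname{Var}_u\langle A,\nabla^2\ell\rangle\le2\epsilon^4,\qquad\mathbb E_uDD^\top\preceq2\epsilon^2I,$$
$$\operatorname{Var}_u(D^\top AD)\le8\epsilon^2\,\mathbb E_u\|AD\|^2\le16\epsilon^4 .$$
Cauchy–Schwarz gives $\|\nabla^2\phi(u)\|_F^2\le(\sqrt2+4)^2\epsilon^4\operatorname{Var}_uf\le30\epsilon^4\operatorname{Var}_uf$. Insert this in (8) and use $\mathbb E\operatorname{Var}_uf\le\operatorname{Var}f$. ∎

### 8.3 Proof of Theorem 2

We use Le Cam's method. Suppose that $\sigma^2(Z)$ is constant under each of two priors, that the two values differ by $\Delta$, and that the laws of $(\mathbf z,\mathbf X)$ are within total variation $1/2$. By (5), the minimax risk is then at least $\Delta/8$. Scenario 1 is contained in scenario 2, so its lower bounds apply to both.

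For the first three terms, let $X_j=\sqrt\lambda H_j+E_j$ for $j\le q$ and $X_j=E_j$ otherwise, with $E\sim N(0,I)$.

*The term $n^{-1/2}$.* Let $Z=\sqrt\kappa H_1+\sqrt{1-\kappa}\,N'$ with independent $N'\sim N(0,1)$. Compare $\kappa=\frac12$ with $\kappa=\frac12+c/\sqrt n$. Even if $H$ is observed, the Kullback–Leibler divergence between the samples is $O(c^2)$.

*The term $1/\lambda$.* Start from $\kappa=\frac12$. Replace $X_1$ by $\sqrt{\lambda+1/2}\,H_1+E_1/\sqrt2$, and $\kappa$ by $\lambda/(2\lambda+1)$. The law of $(Z,X)$ is unchanged, while $\sigma^2(Z)$ changes by $1/(4\lambda+2)$.

*The term $\lambda^{-1/2}$ in scenario 2.* Let $Z=H_1\cos\vartheta+E_1\sin\vartheta$ with $\vartheta=\arctan(\lambda^{-1/2})\pm\pi/4$. Both signs give the same law of $(Z,X)$. The values of $\sigma^2(Z)=\sin^2\vartheta$ differ by $2\sqrt\lambda/(\lambda+1)\ge\lambda^{-1/2}$.

*The main term.* Use the generating model, and put
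$$\theta=\Lambda\sqrt{n/m},\qquad\nu=\Lambda n/m\le\theta^2 .$$
We may assume $n\ge n_0(q)$ and $\theta\le\theta_0(q)$, since otherwise the term $n^{-1/2}$ suffices. In particular, $m\ge n$.

Condition each $\mathbf u_j$ on $\|\mathbf u_j\|\le2\sqrt n$. This changes the law of the data by at most $(q+1)e^{-cn}$ in total variation. Call the resulting law $P_v$.

Put $x_j=(\mathbf u_{j-1}+\mathbf u_j)/\sqrt n$, so that $\|x_j\|\le4$. After integrating out the loadings, the columns of the block $\mathbf X_j$ are independent $N(0,I+\nu x_jx_j^\top)$ given $\mathbf u$.

**Step 1: the covariates alone look like noise.** Let $P_0$ be the law of a standard Gaussian matrix, and let $x_j'$ come from an independent copy of $\mathbf u$. Gaussian integration gives
$$1+\chi^2(P_v^{\mathbf X}\,\|\,P_0)=\mathbb E\prod_j\big(1-\nu^2\langle x_j,x_j'\rangle^2\big)^{-m/2}\le\mathbb E\exp\Big(\theta^2\sum_jn\langle x_j,x_j'\rangle^2\Big).$$
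Fix the $x_j'$. Before truncation, $\sqrt n\langle x_j,x_j'\rangle$ is a centred Gaussian of variance at most $32$. Truncation at most doubles the expectation of a nonnegative function. Hölder's inequality therefore gives
$$\chi^2(P_v^{\mathbf X}\,\|\,P_0)\le2\big[(1-64q\theta^2)^{-1/2}-1\big].$$
Hence $P_v^{\mathbf X}$ is within $C\theta$ of $P_0$ in total variation.

Let $W_j=\frac\nu n(\mathbf X_j\mathbf X_j^\top-mI)$, and let $\mathcal A$ be the event $\max_j\|W_j\|\le C\theta$. The net argument behind (3) gives $P_0(\mathcal A^c)\le3qe^{-n}$. Thus $P_v(\mathcal A^c)\le C\theta+3qe^{-n}$.

**Step 2: the posterior satisfies Lemma 4.** Fix $\mathbf X\in\mathcal A$. As a function of $h=\sqrt n\,x$, the log-likelihood ratio of block $j$ is
$$\ell_j(h)=-\frac m2\log(1+\nu\|x\|^2)+\frac{\nu\,x^\top\mathbf X_j\mathbf X_j^\top x}{2(1+\nu\|x\|^2)}=\frac12h^\top W_jh+n\Psi(x).$$
Here $\Psi(x)=g(\|x\|^2)+k(\|x\|^2)\,x^\top W_jx$, with
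$$g(0)=0,\qquad g'(y)=-\frac{\theta^2y}{2(1+\nu y)^2},\qquad k(y)=-\frac{\nu y}{2(1+\nu y)} .$$
On $[0,16]$, the functions $g,k$ and their first three derivatives are $O(\theta^2)$. So on $\|x\|\le4$, the second and third derivatives of $\Psi$ have operator norm $O(\theta^2)$, uniformly in $n$.

Since $\nabla^2\ell_j(h)=W_j+\nabla^2\Psi(h/\sqrt n)$, we obtain $\|\nabla^2\ell_j\|\le C\theta$ and
$$\|\nabla^2\ell_j(h)-\nabla^2\ell_j(h')\|_F\le\sqrt n\cdot C\theta^2\,\frac{\|h-h'\|}{\sqrt n}.$$
Lemma 4 thus applies to the law of $\mathbf u$ given $\mathbf X$, with $\epsilon=C\theta$, for every $v\in[1,2]$.

**Step 3: information along the chain.** Given $\mathbf X$, the vectors $\mathbf u_0,\dots,\mathbf u_q$ form a Markov chain. The functions $f_j=\mathbb E_v[\|\mathbf u_q\|^2\mid\mathbf u_j,\mathbf X]$ are even in $\mathbf u_j$. By (7), $\operatorname{Var}(f_q\mid\mathbf X)\le32n$. Applying Lemma 4 $q$ times gives
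$$\operatorname{Var}(f_0\mid\mathbf X)\le Cn\theta^{4q}.$$
The $v$-derivative of the log-density of $\mathbf z=\mathbf u_0$ given $\mathbf X$ is $-\frac12(f_0-\mathbb E_v[f_0\mid\mathbf X])$. Integrate over $v\in[1,1+\delta]$, where $\delta\le1$. The conditional laws at the two endpoints are then within $C\delta\sqrt n\,\theta^{2q}$ in total variation. With Step 1,
$$\operatorname{TV}(P_1,P_{1+\delta})\le C\theta+3qe^{-n}+C\delta\sqrt n\,\theta^{2q}.$$

Undoing the truncation, and conditioning the loadings on (1), adds at most $Ce^{-cn}$. Choose $\delta=\min\{1,\,c\,n^{-1/2}\theta^{-2q}\}$. For small $c,\theta_0$ and large $n_0$, the total is at most $1/2$. By (6), $\Delta\ge\delta/(q+2)^2$. Since $\theta^{-2}\asymp p/(n\lambda^2)$, the theorem follows. ∎

### 8.4 Proof of Theorem 3

Constants may now depend on $M$, and we may assume that $n$ and $\lambda$ are large. Let $Z$ be one of $T/4$ and $(T\pm Y)/4$, and let $\sigma^2(Z)$ be its residual variance after linear regression on $H$. We read the empirical second moments as those of a Gaussian population, as in Janzing (2019, Theorem 1).

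Let $S=[\mathbf H\ \mathbf z]^\top[\mathbf H\ \mathbf z]/n$, so that $\mathbb E\|S-\mathbb ES\|^2\le C/n$. Outside an event of probability $C/n$, we have $\frac12I\preceq S_{HH}\preceq2I$ and $S_{ZZ}\le1$. In that case the residual variance computed from $S$ is within $C\|S-\mathbb ES\|$ of $\sigma^2(Z)$.

Condition on such an $S$. Consider the Gaussian model with $\operatorname{Cov}(H,Z)=S$ and the same $\Gamma$ and $E$. Its strength is at least $\lambda/2$. Let $\mu$ and $\omega$ refer to this model.

The statistics (4) and the law of $\mathbf E$ are invariant under rotations of $\mathbb R^n$. We may therefore couple the actual and the Gaussian sample, with the same $\mathbf E$, as
$$[\mathbf H\ \mathbf z]=\sqrt n\,\mathbf G(\mathbf G^\top\mathbf G)^{-1/2}S^{1/2},\qquad[\mathbf H^*\ \mathbf z^*]=\mathbf GS^{1/2}.$$
Here $\mathbf G$ is a standard Gaussian $n\times(q+1)$ matrix. The operator norm $\Delta$ of the difference satisfies $\mathbb E\Delta^2\le C$.

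Write $\Gamma=QR$ with $R=(\Gamma^\top\Gamma)^{1/2}$, and put
$$\mathbf N=\mathbf EQR^{-1},\qquad K=\mathbf E(I-QQ^\top)\mathbf E^\top,\qquad\omega_0=\operatorname{tr}\big((I-QQ^\top)\operatorname{Cov}E\big).$$
Weyl's inequalities give $|\omega-\omega_0|\le q$. As in (3), $\|K-\omega_0I\|\le n\eta$ holds for the main and the pilot sample, except with probability $6e^{-n}$. Then $|\hat\omega-\omega_0|\le n\eta$, so $|\hat\omega-\omega|\le2n\eta$. Also, all eigenvalues of $A_l=K+\psi_lI$ have order $n\eta$.

The matrix in (4) is $B=A_l+(\mathbf H+\mathbf N)R^2(\mathbf H+\mathbf N)^\top$. Hence
$$\mathbf z^\top B^{-1}\mathbf z=\min_w\Big\{\big\|A_l^{-1/2}\big(\mathbf z-(\mathbf H+\mathbf N)w\big)\big\|^2+\|R^{-1}w\|^2\Big\},$$
and likewise for the starred sample.

Except with probability $C/n$, we have $\|\mathbf N\|\le2\sqrt{n/\lambda}$ and $\Delta\le\sqrt n/10$. Both $\mathbf H+\mathbf N$ and $\mathbf H^*+\mathbf N$ then have singular values at least $\sqrt n/2$. Comparison with $w=0$ shows that both minimizers have norm at most $C$. Inserting each minimizer into the other problem shows that the two minima differ by at most $C\Delta/(\sqrt n\,\eta)$.

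Both traces $\operatorname{tr}B^{-1}$ are within $q\|A_l^{-1}\|$ of $\operatorname{tr}A_l^{-1}$. So the two values of $\zeta_l$ agree up to a factor $1+O(1/n)$, and the two values of $\hat r_l$ differ by $O((\Delta+1)/\sqrt n)$. Finally, $r_\mu$ is 1-Lipschitz in $\log\zeta$. The error bound of Lemma 2 therefore holds for the actual sample with a larger constant, and the proof of Theorem 1 applies. ∎

### 8.5 Proof of Theorem 4

Put $\Sigma=\operatorname{Cov}(X\mid H)=\operatorname{Cov}E$ and $e=\operatorname{Cov}(X,Y\mid H)=\Sigma\beta$. Split the sample into $L$ groups. In each group, run RidgeEx on all the variables $(X_j\pm X_k)/4$ and $(X_j\pm Y)/4$, and then take medians over the groups.

By Theorem 1 and the Markov and Hoeffding inequalities, each median has error at most $C\rho_{1/2}(\lfloor n/L\rfloor)$, except with probability $e^{-L/8}$. Polarization and a union bound give $\hat\Sigma$ and $\hat e$ with entrywise errors at most $\delta:=C\rho_{1/2}(\lfloor n/L\rfloor)$, with probability at least $1-1/p$.

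Following the Dantzig selector (Candès & Tao, 2007), let $\hat\beta$ minimize $\|w\|_1$ subject to $\|\hat\Sigma w-\hat e\|_\infty\le2\delta\sqrt s$. The vector $\beta$ is feasible, so $\|\hat\beta\|_1\le\|\beta\|_1\le\sqrt s$. For $D=\hat\beta-\beta$, this implies $\|D\|_1\le2\sqrt s\|D\|_2$ and $\|\Sigma D\|_\infty\le4\delta\sqrt s$. Thus
$$\tfrac12\|D\|_2^2\le D^\top\Sigma D\le8s\delta\|D\|_2 ,$$
which proves the upper bound.

For the converse, use the generating model with $p-1$ covariates. Add $T/\sqrt2$ as the last covariate, and take $Y/\sqrt2$ as the response. Then $\beta=(0,\dots,0,\tau)$, and all noise variances lie in $[1/2,1]$. In the stated regime $\theta\to0$ and $\Lambda/m\le1/\sqrt{mn}$, so the bounds $\operatorname{Var}X_j\le2$ hold with probability tending to one. Since $\sqrt n\,\theta^{2q}=O(1)$, the separation in Section 8.3 stays bounded away from zero. ∎
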